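\documentclass[letterpaper,10pt]{article}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Xf}{\mathbb{X}_f}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\bn}{\beta_{\mathrm{nom}}}
\newcommand{\gn}{\gamma_{\mathrm{nom}}}
\newcommand{\un}{u_{\mathrm{nom}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\OCPT}{\mathrm{OCP}_T}

\title{\LARGE\bf Sharp Prediction Horizons and Near-Optimality\\
for MPC of the SEIR Model with a Terminal Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

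\begin{document}
\maketitle

\begin{abstract}
We determine the prediction horizon required by the model predictive control (MPC) scheme of Sauerteig et al.\ for the SEIR model with a hard infection cap~$h$. On the rates we assume only that the basic reproduction number exceeds one and that some countermeasure is available. Consider all admissible initial states with an infected fraction of at least~$\eps$, where $\eps$ is at most an explicit multiple of~$h$. The least horizon that is feasible for all of them equals $\max\{c_1/\sqrt\eps,\,c_2/h\}$ up to $O(h^{-1/2}\ln(\e/h))$, with explicit $c_1$ and~$c_2$. For a fixed cap and every horizon~$T$ from this value on, the closed loop enters the terminal set in time $O(1/\sqrt\eps)$, and its cost is within a factor $1+O(\eps\,\e^{-c\sqrt\eps\,T})$ of the infinite-horizon optimum. Furthermore, an explicit enlargement of the terminal set makes the horizon logarithmic in~$1/\eps$. For small caps, the resulting order is optimal among all terminal sets contained in the maximal robust positively invariant set.
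\end{abstract}

\section{Introduction}
Contact restrictions and quarantine keep an epidemic within the capacity of a health system, but they are costly and have to be lifted eventually. Optimal control is a natural way to study this trade-off. For the SIR model with a capacity constraint, optimal interventions are described in \cite{MSW,AFG}. The papers \cite{Ket,BL} minimise the total incidence, and \cite{BL} also bounds the time to herd immunity in terms of the total control effort and the initial prevalence.

Model predictive control (MPC) turns such problems into feedback laws, see \cite{Koe} for an application to COVID-19. Among recent papers, \cite{Tal} proves recursive feasibility for a network model in which a spectral constraint takes the place of the infection cap, and \cite{Mel} studies the choice of the horizon numerically under a soft capacity constraint.

Hard caps are handled by \emph{set-based methods}. The admissible set and the maximal robust positively invariant set (MRPI) of the SEIR model are described in~\cite{ELS}. On this basis, Sauerteig, Esterhuizen, Wilson, Ritschel, Worthmann, and Streif~\cite{Sau} designed an MPC scheme whose terminal set encodes herd immunity. Their main result \cite[Proposition~1]{Sau} states that some finite horizon yields recursive feasibility and eradication for all admissible initial states whose exposed and infectious fractions are bounded away from zero. It assumes a lower bound on $I/(E+I)$ along trajectories, and its proof uses $\beta_{\min}\le\gamma_{\max}$. It quantifies neither the horizon nor the distance of the closed loop from optimality. The later paper~\cite{ESSW} obtains recursive feasibility and convergence without terminal ingredients, again for a sufficiently long horizon.

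In this paper, we remove both assumptions from the result of~\cite{Sau} and make it sharp. With $h$ the cap and $\eps$ a sufficiently small lower bound on the initially infected fraction, we show that the least feasible horizon~$T^\star$ satisfies
\[
-C\;\le\;T^\star-\max\Big\{\frac{c_1}{\sqrt\eps},\,\frac{c_2}{h}\Big\}\;\le\;C\,\frac{\ln(\e/h)}{\sqrt h},
\]
provided that an outbreak is possible and some countermeasure exists. The constants $c_1,c_2$ are explicit, and $C$ depends only on the rates. For a fixed cap, we then prove that feasibility already implies near-optimality: for every $T\ge T^\star$, the relative excess cost of the closed loop is $O(\eps\,\e^{-c\sqrt\eps\,T})$, and hence $O(T^{-2})$ uniformly in~$\eps$. This holds despite the lack of cost controllability observed in~\cite{Sau}. Finally, we give a larger terminal set for which the horizon grows only logarithmically in~$1/\eps$. For small caps, no subset of the MRPI does better by more than a constant factor. To our knowledge, neither matching horizon bounds nor a suboptimality estimate were known for this scheme. The lower bounds concern terminal constraints and do not apply to the scheme of~\cite{ESSW}.

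Several of our tools are classical. These are the first integral of the uncontrolled model and its quadratic expansion at the threshold~\cite{KM}, its monotonicity under interventions (cf.~\cite{Ket,AFG} for the SIR model), and the shift argument for MPC with terminal conditions~\cite{MRRS,GP}. The idea of holding the prevalence constant until herd immunity is reached appears in \cite{MSW,Sau}.

Section~\ref{sec:model} contains the model and basic estimates. Section~\ref{sec:mpc} treats feasibility and the closed loop, and ends with the main result (Proposition~\ref{prop:main}) and its counterpart for the larger terminal set (Proposition~\ref{prop:plus}). Section~\ref{sec:case} evaluates the bounds for the parameters of~\cite{Sau}.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the five rates of the model. We use the Kamke--M\"uller comparison principle~\cite{Wal} in the following form. Let $F(t,z)$ be continuous and Lipschitz in~$z$ on a box, and \emph{cooperative}, i.e., $F_i$ is non-decreasing in $z_j$ for $j\ne i$. If absolutely continuous curves in the box satisfy $\dot y\le F(t,y)$, $\dot z\ge F(t,z)$, and $y(0)\le z(0)$ componentwise, then $y\le z$ at all later times.

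\section{The SEIR model}\label{sec:model}
We first recall the setting of~\cite{Sau} and then collect estimates that do not involve the cost.

\subsection{System dynamics and constraints}
The susceptible, exposed, and infectious fractions $x=(S,E,I)$ evolve in the invariant simplex $\Pi:=\{x\in[0,1]^3\mid S+E+I\le1\}$ according to
\begin{equation}\label{eq:seir}
\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I,
\end{equation}
or $\dot x=f(x,u)$ for short, where $\eta>0$. The control $u=(\beta,\gamma)$ belongs to the set $\U$ of measurable functions with values in $U:=[\beta_{\min},\bn]\times[\gn,\gamma_{\max}]\subset(0,\infty)^2$. The value $\un:=(\bn,\gn)$ means that no measures are taken. The infection cap is
\[
I(t)\le h:=I_{\max}\in(0,1).
\]
We write $Y:=E+I$ for the infected fraction and set
\[
\bar S:=\frac{\gn}{\bn},\qquad \hat S:=\frac{\gamma_{\max}}{\beta_{\min}},\qquad \kappa:=\min\Big\{\bar S,\frac{\gn}{\eta}\Big\}.
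\]
The following assumption is in force throughout.
\begin{assumption}\label{ass}
We have $\bar S<\min\{1,\hat S\}$, i.e., the basic reproduction number $1/\bar S$ exceeds one and $U\neq\{\un\}$.
\end{assumption}

For $\sigma\in(0,1]$, let $\psi_\sigma(S):=S-\sigma-\sigma\ln(S/\sigma)$, with $\psi_\sigma(0):=\infty$. Along~\eqref{eq:seir} with $S_0>0$,
\begin{equation}\label{eq:H}
\tfrac{\mathrm d}{\mathrm dt}\big(Y+\psi_\sigma(S)\big)=(\beta\sigma-\gamma)I.
\end{equation}
We abbreviate $\psi:=\psi_{\bar S}$ and $H(x):=Y+\psi(S)$. By~\eqref{eq:H}, $H$ is non-increasing under every control and constant under~$\un$. Integrating $\psi_\sigma'(S)=(S-\sigma)/S$ gives, for $S,S_0\in(0,1]$,
\begin{subequations}\label{eq:psi}
\begin{align}
\psi_\sigma(S)\ge\tfrac12(S-\sigma)^2,\quad\text{and}\quad\psi_\sigma(S)&\le(S-\sigma)^2/\sigma &&\text{if }S\ge\sigma/2,\label{eq:psia}\\
\psi_\sigma(S_0)-\psi_\sigma(S)&\ge\tfrac12(S_0-\sigma)(S_0-S) &&\text{if }\sigma\le S\le S_0,\label{eq:psib}\\
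\psi_\sigma(S)-\psi_\sigma(S_0)&\ge\tfrac12(S_0-S)^2 &&\text{if }S\le S_0\le\sigma.\label{eq:psic}
\end{align}
\end{subequations}
The first inequality in~\eqref{eq:psia} needs no restriction on~$S$.

\subsection{Admissible set, MRPI, and terminal set}
\begin{definition}
A control is \emph{safe} for $x_0\in\Pi$ if $I(t;x_0,u)\le h$ for all $t\ge0$. The \emph{admissible set} $\A$ consists of the states for which some control is safe, and the \emph{MRPI} $\M$ of those for which every control is safe.
\end{definition}
Trajectories of safe controls stay in~$\A$. With $\mathcal E:=\{x\in\Pi\mid Y=0\}$, the terminal set of~\cite{Sau} is
\[
\Xf:=\{x\in\Pi\mid S\le\bar S,\ \eta E\le\gn h,\ I\le h\}\cup\mathcal E.
\]
From now on $0<\eps\le\kappa h$, and
\[
\A_\eps:=\{x\in\A\mid Y\ge\eps\},\qquad L:=\frac{\ln(\e h/\eps)}{\sqrt h}\ge\frac1{\sqrt h}\ge1 .
\]
In the next lemma, the convergence in 1) and the inclusion $\Xf\subseteq\M$ are from~\cite{Sau}.

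\begin{lemma}\label{lem:basic}
Let $x_0\in\Pi$ and $u\in\U$.
\begin{enumerate}
\item The trajectory converges to a point of $\mathcal E$, and $\int_0^\infty Y\dee t\le C$. Moreover, $Y(t)\ge Y_0\e^{-\gamma_{\max}t}$ for $t\ge0$, and $I(t)\ge cY(t)$ for $t\ge1$.
\item If $x_0\in\A$, then $Y_0\le Ch$.
\item The sets $\Xf$ and $\{H\le h\}$ are invariant under $u$ and, thus, contained in $\M$.
\item We have $S(t;x_0,u)\ge S(t;x_0,\un)$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The derivatives of $S+E$ and $S+Y$ are $-\eta E$ and $-\gamma I$, so $\int_0^\infty Y\dee t\le1/\eta+1/\gn$. As $Y$ is Lipschitz, it tends to zero, while $S$ converges monotonically. Next, $\dot Y=(\beta S-\gamma)I\ge-\gamma_{\max}Y$. If $Y_0>0$, the ratio $q:=I/Y\in[0,1]$ satisfies
\begin{equation}\label{eq:q}
\dot q=\eta-(\eta+\gamma)q-(\beta S-\gamma)q^2\ge\eta-(\eta+\gamma_{\max}+\bn)q,
\end{equation}
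which gives $q(t)\ge c$ for $t\ge1$.

2) Since $E(t)\ge E_0\e^{-\eta t}$, a safe control yields $h\ge I(1)\ge\eta E_0\e^{-\eta-\gamma_{\max}}$.

3) If $S_0\le\bar S$, then $\dot E\le\gn I-\eta E$ and $\dot I\le\eta E-\gn I$. Compare with the constant solution $(\gn h/\eta,h)$. The set $\mathcal E$ consists of equilibria. For the second set, use $I\le H$ and the monotonicity of $H$.

4) Let $P(t):=\int_0^tI\dee s$ and $Q:=S_0+E_0-S-E$. Then $S\ge S_0\e^{-\bn P}$ and $I=I_0+Q-\int_0^t\gamma I\dee s$. Hence,
\[
\dot P\le I_0+Q-\gn P,\qquad \dot Q=\eta E\le\eta\big(S_0+E_0-S_0\e^{-\bn P}-Q\big).
\]
The right-hand side is cooperative, and all inequalities are equalities for $\un$. Therefore, $P$ is largest, and $S$ smallest, for $\un$.
\end{proof}

The bound $I\ge cY$ replaces the ratio assumption of~\cite{Sau}. To measure how fast the cap allows $S$ to fall, we introduce
\[
m(S):=\min\{\bn S,\gamma_{\max}\},\qquad \Phi(S):=\int_{\bar S}^S\frac{\mathrm d\sigma}{m(\sigma)} .
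\]

\begin{lemma}\label{lem:passage}
Let $x_0\in\A$ and let $u$ be safe.
\begin{enumerate}
\item Let $Y_0\ge\eps$ and $D:=S_0-S$. Suppose that, on $[0,t_1]$,
\[
S\ge\bar S,\qquad D\le C'\sqrt h,\qquad Y\ge\min\{c'h,\;Y_0+c'\sqrt h\,D\}.
\]
Then $t_1\le CL$, where $C$ also depends on $c'$ and $C'$.
\item If $S_0\le\bar S$, then the trajectory reaches $\Xf$ within time $C/\sqrt h$.
\item If $S(t_1)\ge\bar S$, then $t_1\ge\big(\Phi(S_0)-\Phi(S(t_1))\big)/h-C$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Lemma~\ref{lem:basic}.1 gives $\dot D\ge cY$ on $[1,t_1]$. Thus,
\[
t_1-1\le C\int_0^{C'\sqrt h}\Big(\frac1{c'h}+\frac1{\eps+c'\sqrt h\,D}\Big)\dee D\le CL .
\]
2) We have $S_0-S\le C\sqrt h$. This is trivial for $S_0=0$, and otherwise follows from $\psi(S)-\psi(S_0)\le Y_0\le Ch$ and~\eqref{eq:psic}. So $S+E$ can fall by at most $C\sqrt h$. Outside $\Xf$, it falls at the rate $\eta E>\gn h$.

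3) While $S\ge\gamma_{\max}/\bn$, we have $m(S)=\gamma_{\max}$, and $\Phi(S)+Y/\gamma_{\max}$ falls at the rate $\gamma I/\gamma_{\max}\le h$. Afterwards, $\Phi(S)$ falls at the rate $\beta I/\bn\le h$. Add the two durations and use $Y\le Ch$.
\end{proof}

\section{MPC with terminal cost and set}\label{sec:mpc}
As in~\cite{Sau}, the stage cost is $\ell(x,u):=E^2+I^2+|u-\un|^2$. We let $J_\infty(x_0,u):=\int_0^\infty\ell(x,u)\dee t$ and denote its infimum over all safe controls by $V_\infty(x_0)$.

\subsection{MPC formulation}
The terminal cost is $J_f(x):=J_\infty(x,\un)$. It is bounded on $\Pi$ by Lemma~\ref{lem:basic}.1. The finite-horizon problem reads
\[
\OCPT:\quad \min_{u\in\U}\ \int_0^T\ell(x,u)\dee t+J_f(x(T))\quad\text{s.t.}\quad I\le h\text{ on }[0,T],\quad x(T)\in\Xf,
\]
and its value is $V_T(x_0)$. Given a sampling period $\delta\in(0,T]$, the MPC algorithm solves $\OCPT$ from the current state at each time $j\delta$, $j=0,1,\dots$, and applies a minimiser until time $(j+1)\delta$. We denote the resulting control by $u_{T,\delta}$. Our results hold for every choice of the minimisers.

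Let $\tau(x_0)$ be the least time in which a safe control steers $x_0$ to $\Xf$. Whenever they are finite, $\tau$, $V_T$, and $V_\infty$ are attained. Indeed, $\U$ is weak-$*$ sequentially compact, and weak-$*$ convergence of controls implies locally uniform convergence of trajectories because $f$ is affine in $u$. Moreover, the constraints are closed, $\ell$ is convex in $u$, and $J_f$ is lower semicontinuous by Fatou's lemma. Since $\Xf$ is invariant, $\OCPT$ is feasible for every $x_0\in\A_\eps$ if and only if
\[
T\ge T^\star(\eps,h):=\sup_{x_0\in\A_\eps}\tau(x_0).
\]

\subsection{Initial feasibility}
The horizon is governed by the constants
\begin{equation}\label{eq:const}
c_1:=\Lambda\Big(1+\frac{\gn}{\eta}\Big)\sqrt{\frac2{\bn\gn}},\qquad c_2:=\Phi\big(\min\{1,\hat S\}\big).
\end{equation}
Here, $\Lambda:=\max_{\xi\ge0}\xi/\cosh\xi=0.6627\ldots$ is the Laplace limit constant, attained at $\xi_*=1.1996\ldots$ The constant $c_1$ comes from slow outbreaks that start just above the threshold. Let $\tau_\nom(x_0)$ be the first time at which $S(t;x_0,\un)\le\bar S$.

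\begin{lemma}\label{lem:nominal}
If $Y_0>0$, then $\tau_\nom(x_0)\le c_1/\sqrt{Y_0}+C$. If, in addition, $\ln(S_0/\bar S)=\sqrt{2Y_0/\bar S}\,\sinh\xi_*$, then
\begin{equation}\label{eq:nomlow}
\tau_\nom(x_0)\ge\frac{c_1}{\sqrt{Y_0}}-c_1\sqrt{2/\bar S}\,\sinh\xi_*-\frac1\eta .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $S_0>\bar S$. The time $t_1:=\tau_\nom(x_0)$ is finite because $Y$ tends to zero but does not decrease while $S\ge\bar S$. Put $z:=\ln(S/\bar S)$ and define $\xi>0$ by $z_0=\sqrt{2Y_0/\bar S}\,\sinh\xi$. Conservation of $H$ gives $Y=Y_0+\bar S\int_z^{z_0}(\e^w-1)\dee w$. Hence, on $[0,t_1]$,
\[
Y_0+\tfrac{\bar S}2(z_0^2-z^2)\le Y\le\e^{z_0}\big(Y_0+\tfrac{\bar S}2(z_0^2-z^2)\big).
\]
Since $\dot z=-\bn qY$, it follows that
\[
\e^{-z_0}F\le\bn\int_0^{t_1}q\dee t\le F,\qquad F:=\int_0^{z_0}\frac{\mathrm dz}{Y_0+\bar S(z_0^2-z^2)/2}=\sqrt{\frac2{\bar SY_0}}\,\frac{\xi}{\cosh\xi}.
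\]
The identity in~\eqref{eq:q} can be written as $\dot q=\eta-(\eta+\gn)q-q\dot Y/Y$. Therefore,
\[
\eta t_1=(\eta+\gn)\int_0^{t_1}q\dee t+q(t_1)-q(0)+\int_0^{t_1}q\,\frac{\dot Y}Y\dee t .
\]
The last integral lies between $0$ and $\ln(Y(t_1)/Y_0)\le z_0+2\ln\cosh\xi\le C+2\xi$. We arrive at
\[
\e^{-z_0}\frac{c_1}{\Lambda\sqrt{Y_0}}\frac\xi{\cosh\xi}-\frac1\eta\;\le\; t_1\;\le\;\frac{c_1}{\Lambda\sqrt{Y_0}}\frac\xi{\cosh\xi}+C(1+\xi).
\]
Taking $\xi=\xi_*$ and using $\e^{-z_0}\ge1-z_0$ gives~\eqref{eq:nomlow}. The upper bound is immediate for $\xi\le3$. For $\xi>3$, we have $\xi/\cosh\xi<\Lambda/2$, and $z_0\le\ln(1/\bar S)$ implies $\xi\le C\ln(\e/Y_0)$. This logarithm is absorbed by $c_1/(2\sqrt{Y_0})+C$.
\end{proof}

The constant $c_2$ comes from outbreaks that run along the cap. We show that the speed limit in Lemma~\ref{lem:passage}.3 is almost attained. On the set
\[
\B:=\{x\in\Pi\mid S\le\hat S,\ \eta E\le\gamma_{\max}h,\ I\le h\},
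\]
consider the feedback
\begin{equation}\label{eq:fb}
\beta=\min\Big\{\bn,\frac{\gamma_{\max}h}{SI}\Big\},\qquad\gamma=\max\Big\{\gn,\frac{\eta E}h\Big\},
\end{equation}
with $\beta=\bn$ if $SI=0$. It takes values in $U$, and it equals $\un$ whenever $Y\le\kappa h$.

\begin{lemma}\label{lem:fb}
The set $\B$ is invariant under~\eqref{eq:fb}, so $\B\subseteq\A$. For $x_0\in\B$ with $S_0\ge\bar S$ and $Y_0\ge\eps$, the resulting trajectory has the following properties.
\begin{enumerate}
\item As long as $S\ge\bar S$, we have $Y\ge\min\{\kappa h,\,H(x_0)-\psi(S)\}$.
\item It reaches $\{S\le\bar S+\sqrt h\}$ within time $\Phi(S_0)/h+CL$.
\end{enumerate}
\end{lemma}
\begin{proof}
The closed loop is the Lipschitz system with $\dot S=-\min\{\bn SI,\gamma_{\max}h\}$ and
\begin{equation}\label{eq:coop}
\dot E=\min\{\bn SI,\gamma_{\max}h\}-\eta E,\qquad\dot I=\min\{\eta E-\gn I,\ \eta E(1-I/h)\}.
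\end{equation}
Invariance follows from $\dot E\le\gamma_{\max}h-\eta E$ and $\dot I\le\eta E(1-I/h)$.

1) While $S\ge\bar S$ and $Y\le\kappa h$, the control is nominal and $\dot Y\ge0$. So $Y(t)<\kappa h$ implies $Y<\kappa h$ on all of $[0,t]$, and then $H(x(t))=H(x_0)$.

2) Let $S\ge\bar S+\sqrt h$ on $[0,t_1]$, where we may assume $t_1>2$. Lemma~\ref{lem:basic}.1 gives $I\ge c\eps$ on $[1,2]$, and $\dot E\ge\beta_{\min}\bar SI-\eta E$ then gives $E(2)\ge c\eps$. With $S$ regarded as a given function of time, \eqref{eq:coop} is cooperative on $\{I\le h\}$. We construct a subsolution from the logistic equation
\[
\dot\theta=r\theta(1-\theta),\qquad r:=\frac{\gn\sqrt h}{1+2\gn/\eta}\le\gn,
\]
by setting $\underline I:=h\theta$ and $\underline E:=h(\gn\theta+\dot\theta)/\eta$. For $\theta(2)=c\eps/h\in(0,1)$ with $c$ small, this pair lies below $(E,I)$ at time~$2$. We have
\[
\dot{\underline I}=\eta\underline E-\gn\underline I,\qquad \dot{\underline I}=hr\theta(1-\theta)\le\eta\underline E\,(1-\underline I/h).
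\]
Moreover, $\ddot\theta\le\gn\dot\theta$ yields
\[
\dot{\underline E}+\eta\underline E\le h\big(\gn\theta+(1+2\gn/\eta)\dot\theta\big)=\gn h\theta\big(1+\sqrt h(1-\theta)\big).
\]
The right-hand side is at most $\gn h\theta(2-\theta)\le\gamma_{\max}h$. Since $\gn<\bn$, it is also at most $\bn(\bar S+\sqrt h)h\theta\le\bn S\underline I$. By comparison, $I\ge h\theta$ on $[2,t_1]$. Finally, $-\dot S\ge m(S)I$, so
\[
\frac{\Phi(S_0)}h\ge\int_2^{t_1}\theta\dee t=t_1-2-\frac1r\ln\frac{\theta(t_1)}{\theta(2)}\ge t_1-CL.\qedhere
\]
\end{proof}

We can now treat the whole admissible set, including its boundary. No description of that boundary is needed.

\begin{lemma}\label{lem:reach}
The minimal time $\tau$ has the following properties.
\begin{enumerate}
\item If $Y_0>0$ and $H(x_0)\le\kappa h$, then $\tau(x_0)=\tau_\nom(x_0)$. Whenever $\OCPT$ is feasible at such a state, so is $\un$, and $V_T(x_0)\le J_f(x_0)$.
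\item If $x_0\in\A_\eps$ and $H(x_0)>\kappa h$, then $\tau(x_0)\le c_2/h+CL$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Every control keeps $0<Y\le\kappa h$. Thus, it is safe, and $x(t)\in\Xf$ is equivalent to $S(t)\le\bar S$. Apply Lemma~\ref{lem:basic}.4.

2) We steer the state to $\{S\le\bar S\}$ in at most four phases. From there, Lemma~\ref{lem:passage}.2 adds a time $C/\sqrt h\le CL$. A phase is skipped if its goal already holds, and we stop as soon as $S\le\bar S$. In each phase we reset the time and call its initial state $x_0$. We check that each phase starts with
\begin{equation}\label{eq:inv}
x_0\in\A_\eps,\qquad H(x_0)\ge\kappa h/2 .
\end{equation}

\emph{Phase 1: reaching $S\le\hat S$.} Let $d:=S_0-\hat S>0$ and $\hat H:=Y+\psi_{\hat S}(S)$. By~\eqref{eq:H}, $\hat H$ is non-decreasing under every control and constant under $(\beta_{\min},\gamma_{\max})$. In particular, $\{\hat H\le h\}\subseteq\A$. While $S\ge\hat S$, no control decreases $Y$, so every trajectory reaches $S=\hat S$. At that time $Y\ge\hat H(x_0)$. Applying this to a safe control gives $\psi_{\hat S}(S_0)\le Ch$ and, hence, $d\le C\sqrt h$.

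If $\psi_{\hat S}(S_0)>h/2$, we use any safe control. Then $d\ge c\sqrt h$ by~\eqref{eq:psia}, and $Y\ge Y_0+d(S_0-S)/2$ by~\eqref{eq:psib}. The phase ends with $Y\ge h/2$.

If $\psi_{\hat S}(S_0)\le h/2$, we apply $\un$ as long as $Y<h/2$ and $S>\hat S$. During this period $\hat H\le h$, so the state stays in $\A$. We then continue with any safe control. Throughout, $Y\ge\min\{h/2,\,Y_0+(\hat S-\bar S)(S_0-S)\}$. The phase ends with $Y\ge h/2$ or with $H=H(x_0)$.

In both cases, \eqref{eq:inv} is preserved, and Lemma~\ref{lem:passage}.1 bounds the duration by $CL$.

\emph{Phase 2: reaching $\B$.} We use any safe control while $\eta E>\gamma_{\max}h$. Then $S+E$ falls at a rate of at least $\gamma_{\max}h$. If the phase ends at $S=S_1\ge\bar S$, its duration is at most
\[
\frac{S_0-S_1+E_0}{\gamma_{\max}h}\le\frac{\Phi(S_0)-\Phi(S_1)}h+C .
\]
It ends with $Y\ge\gamma_{\max}h/\eta\ge\kappa h$, so \eqref{eq:inv} is preserved.

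\emph{Phase 3: reaching $S\le\bar S+\sqrt h$.} We apply~\eqref{eq:fb}. By Lemma~\ref{lem:fb}, \eqref{eq:inv} is preserved, and Phases 2 and 3 together last at most $c_2/h+CL$.

\emph{Phase 4: reaching $S\le\bar S$.} We continue with~\eqref{eq:fb}. By~\eqref{eq:inv}, either $Y_0\ge\kappa h/4$ or $\psi(S_0)\ge\kappa h/4$. In the latter case, $S_0-\bar S\ge c\sqrt h$. In both cases, Lemma~\ref{lem:fb}.1 and~\eqref{eq:psib} give $Y\ge\min\{\kappa h/4,\,Y_0+c\sqrt h(S_0-S)\}$. By Lemma~\ref{lem:passage}.1, the phase lasts at most $CL$.
\end{proof}

\subsection{Closed-loop behaviour}
A receding terminal constraint does not by itself force the closed loop into $\Xf$, since the deadline moves at every step. We show that optimising controls cannot stall at the point $(\bar S,0,0)$, where $H$ vanishes. In this subsection, constants may also depend on $h$, but not on $\eps$, $x_0$, $T$, or $\delta$. We write $v:=|u-\un|$.

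\begin{lemma}\label{lem:growth}
Let $Y_0>0$, $a\in(0,1/2]$, and $u\in\U$ with $J:=J_\infty(x_0,u)<\infty$.
\begin{enumerate}
\item If $S(t)\ge\bar S+2a$, then $ct\le a^{-1}\ln(2Y(t)/Y_0)+Ca^{-2}J$. In particular, $\lim_{t\to\infty}S(t)\le\bar S$.
\item If $S_0\le\bar S-2a$, then $Y(t)\le2Y_0\e^{-cat}$ for all $t\ge0$.
\item We have $H(x(t))\ge H(x_0)-J$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $W_\pm:=E+(1\pm a)I$ satisfy $\dot W_\pm=\pm a\eta E+(\beta S-(1\pm a)\gamma)I$.

1) On $[0,t]$, we have $\beta S-(1+a)\gamma\ge a\bn-3v$ and, hence, $\dot W_+\ge(ca-3v)W_+$. The Cauchy--Schwarz and Young inequalities give
\[
\ln(2Y(t)/Y_0)\ge cat-3\sqrt{Jt}\ge cat/2-CJ/a .
\]
2) Here, $\beta S-(1-a)\gamma\le-a\bn$, so $\dot W_-\le-caW_-$.

3) For $S_0>0$, \eqref{eq:H} gives $-\dot H=\big(\gamma-\gn+\bar S(\bn-\beta)\big)I\le2vI\le\ell$. For $S_0=0$, both sides are infinite.
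\end{proof}

The next lemma shows that countermeasures hardly pay off near $(\bar S,0,0)$. Its proof rests on an explicit approximation of $J_f$.

\begin{lemma}\label{lem:value}
There is a constant $H_*\in(0,\kappa h]$ such that all $x_0$ with $Y_0>0$ and $H(x_0)\le H_*$ satisfy
\[
J_f(x_0)\le CH(x_0)^{3/2}\le\tfrac12H(x_0),\qquad J_f(x_0)\le\big(1+CH(x_0)\big)V_\infty(x_0).
\]
\end{lemma}
\begin{proof}
Let $S_-(H)\le\bar S$ be the smaller solution of $\psi=H$, and take $H_*$ so small that $S_-(H_*)\ge\bar S/2$. Define
\[
p(S):=\frac{\eta-\bn S}{\eta(\eta+\gn)},\qquad w(S):=\frac{\eta^2+\bn\gn S}{\eta(\eta+\gn)},
\]
and, with $H=H(x)\in(0,H_*]$,
\[
\tilde J(x):=\frac{E^2}{2\eta}+\frac{p(S)I^2}2+\int_{S_-(H)}^S\frac{w(\sigma)}{\bn\sigma}\big(H-\psi(\sigma)\big)\dee\sigma .
\]
By~\eqref{eq:psia}, $0\le S-S_-(H)\le C\sqrt H$. The integrand vanishes at the lower limit. So the integral, as a function of $(S,H)$, has the partial derivatives $w(S)Y/(\bn S)$ and $\int_{S_-(H)}^Sw(\sigma)/(\bn\sigma)\dee\sigma$. As $Y\le H$, it follows that
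\[
|\tilde J|\le CH^{3/2},\qquad|\nabla\tilde J|\le C\sqrt H .
\]
Under $\un$, $H$ is constant, and the time derivative of the integral is $-w(S)(E+I)I$. The identities $\bn S/\eta+\eta p=w$ and $\gn p+w=1$ then give
\[
\nabla\tilde J\cdot f(x,\un)=-E^2-I^2+\frac{\bn^2S}{2\eta(\eta+\gn)}I^3 .
\]
Since $|f(x,u)-f(x,\un)|\le CvI$, every trajectory from $x_0$ satisfies
\[
\Big|\tfrac{\mathrm d}{\mathrm dt}\tilde J+E^2+I^2\Big|\le CHI^2+C\sqrt H\,vI\le CH(x_0)I^2+v^2 .
\]
If the cost is finite, then $Y\to0$ and $S\to S_\infty\le\bar S$ by Lemma~\ref{lem:growth}.1. Thus, $S_-(H)\to S_\infty$ and $\tilde J\to0$. Integrating once for $\un$ and once for an arbitrary $u$ of finite cost, we obtain
\[
\big(1-CH(x_0)\big)J_f(x_0)\le\tilde J(x_0)\le\big(1+CH(x_0)\big)J_\infty(x_0,u).
\]
Both claims follow after decreasing $H_*$.
\end{proof}

For $x_0\in\A_\eps$, we set
\[
\rho:=\sqrt{\min\{H(x_0),H_*\}}\le1,\qquad k:=\rho/\sqrt\eps\ge\sqrt{H_*}.
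\]

\begin{lemma}\label{lem:decay}
Let $x_0\in\A_\eps$, and let $u\in\U$ satisfy
\begin{equation}\label{eq:regular}
J_\infty(x_0,u)\le C'\ln(\e/\eps),\qquad\int_t^\infty\ell\dee s\le J_f(x(t))\ \text{ whenever }H(x(t))\le H_*.
\end{equation}
Then, with constants that also depend on $C'$, all $t\ge t_*:=C\rho^{-1}\ln(\e+k^2)$ satisfy
\[
x(t)\in\Xf,\qquad S(t)\le\bar S-c\rho,\qquad Y(t)\le C\rho^2\e^{-c\rho(t-t_*)}.
\]
\end{lemma}
\begin{proof}
We claim that
\[
H(x(t))\ge\rho^2/2,\qquad Y(t)\le C\rho^2,\qquad J_\infty(x_0,u)\le C\rho\ln(\e+k^2).
\]
At the first time with $H\le H_*$, if there is one, we have $H=\rho^2$. The remaining cost is at most $\rho^2/2$ by~\eqref{eq:regular} and Lemma~\ref{lem:value}. So Lemma~\ref{lem:growth}.3 gives the first inequality. If $H(x_0)\le H_*$, the other two follow from $Y\le H\le\rho^2$ and $J_\infty(x_0,u)\le C\rho^3$. Otherwise, $\rho=\sqrt{H_*}$ is a constant, and they follow from $Y\le1$ and~\eqref{eq:regular}.

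Let $a:=\bar S\rho/4$. By Lemma~\ref{lem:growth}.1, the time spent in $\{S\ge\bar S+2a\}$ is at most $C\rho^{-1}\ln(\e+k^2)$. While $|S-\bar S|\le2a$, we have $S\ge\bar S/2$ and $\psi(S)\le\rho^2/4$ by~\eqref{eq:psia}. Hence, $Y\ge\rho^2/4$, and $\dot S\le-c\rho^2$ for $t\ge1$. This strip is therefore crossed within time $1+C/\rho$. From then on, Lemma~\ref{lem:growth}.2 gives the decay, and the state lies in $\Xf$ as soon as $Y\le\kappa h$. The latter holds immediately if $H(x_0)\le H_*$, and after a further time $C$ otherwise.
\end{proof}

\subsection{Sharp horizon and near-optimality}
We are ready to state the main result. A subscript $h$ marks constants that depend on the cap as well as on the rates.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold, let $h\in(0,1)$ and $0<\eps\le\kappa h$, and let $c_1,c_2$ be given by~\eqref{eq:const}.
\begin{enumerate}
\item The least horizon for which $\OCPT$ is feasible on all of $\A_\eps$ satisfies
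\[
-C\;\le\;T^\star(\eps,h)-\max\Big\{\frac{c_1}{\sqrt\eps},\frac{c_2}h\Big\}\;\le\;C\,\frac{\ln(\e/h)}{\sqrt h}.
\]
\item For all $T\ge T^\star(\eps,h)$, $\delta\in(0,T]$, and $x_0\in\A_\eps$, the MPC algorithm is recursively feasible. The closed loop respects the cap, converges to a point of $\mathcal E$, and satisfies
\[
x(t)\in\Xf,\qquad E(t)+I(t)\le C_h\,\eps\,\e^{-c_h\sqrt\eps\,t}\qquad\forall\,t\ge C_h/\sqrt\eps .
\]
\item For the same $T$, $\delta$, and $x_0$,
\[
V_\infty(x_0)\le J_\infty(x_0,u_{T,\delta})\le V_T(x_0)\le\big(1+C_h\,\eps\,\e^{-c_h\sqrt\eps\,T}\big)V_\infty(x_0).
\]
In particular, the relative excess cost is at most $C_h/T^2$, uniformly in $\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Every state in $\Pi$ with $E_0=I_0=\eps/2$ and $S_0\le\hat S$ lies in $\B$ and, thus, in $\A_\eps$. If $\eps$ is below a constant, we may choose $S_0$ as in Lemma~\ref{lem:nominal}. Then Lemma~\ref{lem:basic}.4 and~\eqref{eq:nomlow} give $T^\star\ge c_1/\sqrt\eps-C$, because $\mathcal E$ is not reached in finite time. For larger $\eps$, this bound is trivial. Next, choose $S_0=\min\{1-\eps,\hat S\}$. If $S_0>\bar S$, then $\Phi(S_0)\ge c_2-\eps/\gn$, and Lemma~\ref{lem:passage}.3 gives $T^\star\ge c_2/h-C$. Otherwise, $c_2\le\eps/\gn$, and this bound is trivial as well.

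Conversely, Lemmas~\ref{lem:nominal} and~\ref{lem:reach} yield
\[
T^\star\le\max\{c_1/\sqrt\eps+C,\ c_2/h+CL\}.
\]
Fix a small constant $a>0$. If $\eps\ge ah^2$, then $L\le h^{-1/2}\ln(\e/(ah))$, and the claim follows. If $\eps<ah^2$, then $\lambda:=h/\eps>1/a$ and
\[
\frac{c_2}h+CL\le\frac1{\sqrt\eps}\Big(c_2\sqrt a+C\,\frac{\ln(\e\lambda)}{\sqrt\lambda}\Big)\le\frac{c_1}{\sqrt\eps},
\]
provided that $a$ is small enough.

2) From here on, constants may depend on $h$. We first note that
\begin{equation}\label{eq:Vlog}
V_T(x_0)\le C\ln(\e/\eps).
\end{equation}
If $H(x_0)\le\kappa h$, this follows from Lemma~\ref{lem:reach}.1. Otherwise, a time-optimal control followed by $\un$ is feasible and costs at most $C\tau(x_0)+C$, so Lemma~\ref{lem:reach}.2 applies.

Extending a feasible control by $\un$ keeps the state in $\Xf$ and does not change the cost. Hence, the unused part of the minimiser from time $j\delta$, extended in this way, is feasible at time $(j+1)\delta$. This proves recursive feasibility, safety, and
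\[
\int_{j\delta}^{(j+1)\delta}\ell\dee t+V_T\big(x((j+1)\delta)\big)\le V_T(x(j\delta)).
\]
Summation gives $\int_{j\delta}^\infty\ell\dee t\le V_T(x(j\delta))$ for all $j$. Convergence follows from Lemma~\ref{lem:basic}.1.

Now let $t\in[j\delta,(j+1)\delta)$ and $T':=T-(t-j\delta)$. The same extension and the principle of optimality give
\[
\int_t^\infty\ell\dee s\le\int_t^{(j+1)\delta}\ell\dee s+V_T\big(x((j+1)\delta)\big)\le V_{T'}(x(t))<\infty .
\]
If $H(x(t))\le H_*$, then $V_{T'}(x(t))\le J_f(x(t))$ by Lemma~\ref{lem:reach}.1. So $u_{T,\delta}$ satisfies~\eqref{eq:regular}, and Lemma~\ref{lem:decay} applies. Since $k\ge c$, we have $t_*\le C/\sqrt\eps$ and $\e^{c\rho t_*}\le Ck^C$. Thus, $x(t)\in\Xf$ and $Y(t)\le C\eps k^C\e^{-c\rho t}$ for $t\ge C/\sqrt\eps$. For such $t$, we have $\rho t=k\sqrt\eps\,t\ge c(k+\sqrt\eps\,t)$, which absorbs the factor $k^C$.

3) The first two inequalities were obtained in 2). Let $\Delta:=V_T(x_0)/V_\infty(x_0)-1$. We show that
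\begin{equation}\label{eq:Delta}
\Delta\le C\rho^2k^C\e^{-c\rho T}.
\end{equation}
Let $x^*$ be an optimal trajectory for $V_\infty(x_0)$. Its cost from time $t$ on equals $V_\infty(x^*(t))$, which is at most $J_f(x^*(t))$ if $x^*(t)\in\M$. Together with~\eqref{eq:Vlog}, this shows that its control satisfies~\eqref{eq:regular}. For $T\ge t_*$, this control is therefore feasible for $\OCPT$. Lemma~\ref{lem:decay}, and Lemma~\ref{lem:growth}.2 applied to $\un$ from $x^*(T)$, give
\begin{equation}\label{eq:tail}
\begin{aligned}
V_T(x_0)-V_\infty(x_0)&\le J_f(x^*(T))-V_\infty(x^*(T)),\\
J_f(x^*(T))&\le C\rho^3\e^{-c\rho(T-t_*)}.
\end{aligned}
\end{equation}

Suppose first that $H(x_0)\le H_*$. Lemmas~\ref{lem:reach}.1 and~\ref{lem:value} yield
\begin{equation}\label{eq:Delta0}
\Delta\le C\rho^2 .
\end{equation}
As $\e^{c\rho t_*}\le Ck^C$, this implies~\eqref{eq:Delta} for $T<t_*$. For $T\ge t_*$, Lemma~\ref{lem:value} bounds the difference in~\eqref{eq:tail} by $C\rho^2J_f(x^*(T))$. Along the nominal trajectory from $x_0$, \eqref{eq:psia} gives $\dot Y=\bn(S-\bar S)I\ge-C\rho Y$. Hence, $V_\infty(x_0)\ge cJ_f(x_0)\ge c\eps^2/\rho$. It follows that $\Delta\le C\rho^2k^4\e^{-c\rho(T-t_*)}$, which again implies~\eqref{eq:Delta}.

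If $H(x_0)>H_*$, then $\rho$ is a constant, $k=\sqrt{H_*/\eps}$, and $V_\infty(x_0)\ge c\eps^2$ by Lemma~\ref{lem:basic}.1. In this case, \eqref{eq:Delta} follows from~\eqref{eq:Vlog} for $T<t_*$ and from~\eqref{eq:tail} for $T\ge t_*$.

Finally, we use the lower bound in 1). It gives $\rho T\ge c_1k-C$, and we also have $\rho T\ge\sqrt{H_*\eps}\,T$. Inserting the average of these two bounds and $\rho^2=\eps k^2$ into~\eqref{eq:Delta} yields $\Delta\le C\eps\,\e^{-c\sqrt\eps\,T}$. The last claim holds because $y^2\e^{-cy}$ is bounded for $y\ge0$.
\end{proof}

\begin{remark}
By part 1), the ratio of $T^\star$ to $\max\{c_1/\sqrt\eps,c_2/h\}$ tends to one as $\eps\to0$, uniformly in $h\in[\eps/\kappa,1)$. For fixed $h$, we even have $T^\star=c_1/\sqrt\eps+O(1)$. This also shows that the order of the entry time in part 2) is optimal. We make no such claim for the bound in part 3).
\end{remark}

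\begin{remark}
The initial states in~\cite{Sau} satisfy $\min\{E_0,I_0\}\ge\eps_0$ unless they are equilibria, so they lie in $\A_\eps$ for $\eps=\min\{2\eps_0,\kappa h\}$. Our lower bounds only use states with $E_0=I_0=\eps/2$. If $2\eps_0\le\kappa h$, they therefore hold for that smaller set, too. The condition $\beta_{\min}\le\gamma_{\max}$ means $\hat S\ge1$ and implies Assumption~\ref{ass} unless $\bar S\ge1$. In the latter case, every safe control reaches $\Xf$ within time $1/(\gn h)$, since $S+E$ falls at a rate above $\gn h$ outside $\Xf$.
\end{remark}

The term $c_1/\sqrt\eps$ is caused by states that need no intervention at all. This suggests the closed terminal set
\[
\Xf^+:=\Xf\cup\{x\in\Pi\mid H(x)\le h\},
\]
which is invariant and contained in $\M$ by Lemma~\ref{lem:basic}.3. The added part is a sublevel set of the first integral, in analogy with the safe zone of the SIR model~\cite{AFG}.

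\begin{proposition}\label{prop:plus}
Let Assumption~\ref{ass} hold, and let $h\in(0,1)$ and $0<\eps\le\kappa h$.
\begin{enumerate}
\item With $\Xf^+$ as the terminal set, the conclusions of Proposition~\ref{prop:main}.2 hold for all $x_0\in\A_\eps$, $\delta\in(0,T]$, and
\[
T\ge\frac{c_2}h+C\,\frac{\ln(\e h/\eps)}{\sqrt h}.
\]
If, moreover, $T\ge C_h\ln(\e/\eps)$, then
\[
J_\infty(x_0,u_{T,\delta})\le\Big(1+C_h\frac{\ln^2(\e/\eps)}{T^2}\Big)V_\infty(x_0).
\]
\item There is $h_0>0$, depending only on the rates, with the following property. If $h\le h_0$ and $\OCPT$ with some terminal set contained in $\M$ is feasible on all of $\A_\eps$, then
\[
T\ge c\,\Big(\frac1h+\frac{\ln(\e h/\eps)}{\sqrt h}\Big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
1) At states with $H\le\kappa h$, the control $\un$ is now feasible for every horizon. All other states of $\A_\eps$ satisfy $\tau(x_0)\le T$ by Lemma~\ref{lem:reach}.2. Since $\Xf^+$ is invariant and contains $\Xf$, the proofs of Proposition~\ref{prop:main}.2, \eqref{eq:Delta}, and~\eqref{eq:Delta0} apply unchanged. We again let constants depend on $h$. As $k\le\eps^{-1/2}$, there is a constant $C''$ such that~\eqref{eq:Delta} gives
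\[
\Delta\le C\rho^2\e^{-c\rho T/2}\le C/T^2\qquad\text{whenever }\rho T\ge C''\ln(\e/\eps).
\]
For $T\ge C''\ln(\e/\eps)/\sqrt{H_*}$, this covers all states with $H(x_0)>H_*$. In the remaining case, \eqref{eq:Delta0} gives $\Delta\le C\ln^2(\e/\eps)/T^2$.

2) Let $x\in\M$ with $Y>0$ and $S>\bar S$. Its nominal trajectory is safe and reaches $S=\bar S$ with $Y=H(x)$. By Lemma~\ref{lem:basic}.2 and~\eqref{eq:psia}, $x$ satisfies $S\le\bar S+b\sqrt h$ for a constant $b\ge2$. Thus, every feasible trajectory from $\A_\eps$ must reach this level by time $T$.

We use two initial states with $E_0=I_0=\eps/2$. Both lie in $\B$ for small $h$. For $S_0=\min\{1-\eps,\hat S\}$, Lemma~\ref{lem:passage}.3 gives $T\ge c_2/h-C/\sqrt h\ge c_2/(2h)$ if $h$ is small. For $S_0=\bar S+d$ with $d:=2b\sqrt h$, every control yields $\dot Y\le\bn d\,Y$. Hence,
\[
\frac d2\le S_0-S(T)\le\bn\int_0^TY\dee t\le\frac\eps d\,\e^{\bn dT},
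\]
so that $T\ge\ln(2b^2h/\eps)/(2b\bn\sqrt h)\ge cL$. The claim follows by averaging the two bounds.
\end{proof}

\section{Case study}\label{sec:case}
We evaluate the formulas above for the parameters of~\cite{Sau}; no simulation is involved. With time measured in days, these are $\bn=0.44$, $\beta_{\min}=0.22$, $\gn=1/6.5$, $\gamma_{\max}=0.5$, $\eta=1/4.6$, and $h=0.05$. They give
\[
\bar S=\kappa\approx0.350,\qquad c_1\approx6.152,\qquad c_2=\frac{\ln(1/\bar S)}{\bn}\approx2.388 .
\]
The cap contributes $c_2/h\approx48$ days. For all $\eps\le\kappa h$, the state with $E_0=I_0=\eps/2$ and $S_0$ as in Lemma~\ref{lem:nominal} lies in $\B$. So~\eqref{eq:nomlow} yields the explicit bound
\[
T^\star\ge6.15/\sqrt\eps-27 .
\]
To cover all admissible states with $\eps=10^{-4}$, the terminal set $\Xf$ therefore needs a horizon of at least $588$ days. For $\eps=10^{-6}$, it needs more than $16$ years. Stronger countermeasures do not help, because~\eqref{eq:nomlow} involves neither $\beta_{\min}$ nor $\gamma_{\max}$. The two states behind these numbers satisfy $H\le4\eps$, so they already belong to $\Xf^+$.

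\section{Conclusions}
Under Assumption~\ref{ass}, we identified the least feasible horizon of the MPC scheme of~\cite{Sau} up to lower-order terms. It is the larger of two times, one set by slow outbreaks near the herd immunity threshold and one set by the cap. For a fixed cap, every horizon from this value on brings the closed loop into the terminal set in a time of optimal worst-case order. The relative excess cost is then of order at most $\eps$ and decays exponentially in the horizon. Adding a sublevel set of the first integral to the terminal set replaces the first of the two times by a logarithm. The analysis assumes an exact model without loss of immunity, and it leaves open how the closed-loop constants depend on the cap.

\end{document}
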